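# Binary adaptive embeddings from the best subset of random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary adaptive embedding keeps $m$ out of $M$ sign random projections, chosen for a reference signal in $\mathbb R^n$. We determine the largest signal-to-noise ratio that any choice gives to the Hamming distance at low correlation. It solves a log-determinant equation, and the usual choice of the largest order statistics attains it only when $m\log(M/m)=o(n)$. Well beyond that scale, greedily replacing a vanishing fraction of the projections gains a factor $\pi/(\pi-2)$ or more, at the same storage and query cost.

## I. Introduction

Search and classification over large collections of signals often need only the correlations between those signals. Binary embeddings make correlations cheap to evaluate by turning them into Hamming distances. Sign random projections [1] are the standard example. When one signal is known in advance, the projections can be selected for it [2]. Valsesia and Magli [3] draw a pool of $M$ Gaussian projections and keep the $m$ on which the reference signal has the largest magnitude. Pham [4] uses extreme order statistics in a similar way for inner product search. Recently, Balasubramanian, Bhandari and Kasiviswanathan [5] selected dithered signs to obtain mean squared error $(\pi+o(1))/(4m\log(M/m))$ at every correlation, for $m$ proportional to the dimension $n$ and large $M/m$. Their converse is within a factor $\pi/2$ of this when $m\log(M/m)/n\to0$.

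These methods judge each projection on its own. The benefit is attributed in [3] to the mean of the Hamming distance, and not to its variance. The variance, however, depends on how the selected hyperplanes lie relative to one another. Orthogonalization [6] and bit flipping [7] exploit related effects for codes without selection. To our knowledge, it has not been asked how good the best subset of the pool is.

In this paper we answer this question. The optimal signal-to-noise ratio $s$ is asymptotically the solution of

$$2m\log\frac Mm=n\log\Big(1+\frac sn\Big)+\frac{n^3}{6}\log\Big(1+\frac{s}{n^3}\Big)+\frac{n^5}{120}\log\Big(1+\frac{9s}{n^5}\Big)+\cdots. \tag{1}$$

Order statistics attain the solution of the same equation with each $\log(1+x)$ replaced by $x$. The gain over them therefore rises in steps, to $2.75,\ 3.89,\ 4.77,\dots$, without bound. We also give a polynomial-time rule, in the spirit of kernel herding [8], that is optimal on every step.

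The first term of (1) resembles the rate-distortion function attained by sparse regression codes [9]. Steps of this kind are known for random features with freely fitted real weights [10]. Here all weights are equal, and the gain comes from selection alone. The proof borrows the Fourier positivity argument for charge-symmetric gases [11], the spread theorem [12], and the peeling procedure of [13].

## II. Proposed method

### A. Preliminaries

Let $\mathbf u\in\mathbb R^n$ be a unit reference signal, let $\Phi\in\mathbb R^{M\times n}$ have i.i.d. $\mathcal N(0,1)$ entries, and let $\mathbf y=\Phi\mathbf u$. A set $\mathbf l$ of $m$ locations gives the codes $\mathbf p=\mathrm{sign}(\Phi_{\mathbf l}\mathbf u)$ and $\mathbf q=\mathrm{sign}(\Phi_{\mathbf l}\mathbf v)$, with normalized Hamming distance $d_H$. The locations of the $m$ largest $|y_j|$ are denoted by $\mathbf l_{\rm os}$.

Put $L=\log(M/m)$ and $d=n-1$, and let $\mathbb S$ be the unit sphere of $\mathbf u^\perp$. Throughout, $m$ is even, $m,n\to\infty$, and $\log M=o(n)$. We write $A\ll B$ for $A=o(B)$, and $A\sim B$ when $A/B\to1$ in probability.

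**Definition 1.** *Let $\mathbf v=\rho\mathbf u+\sqrt{1-\rho^2}\,\mathbf w$, with $\mathbf w$ uniform on $\mathbb S$. For given $\Phi$, the signal-to-noise ratio of $\mathbf l$ is*
$$\mathrm{SNR}(\mathbf l)=\frac{(\partial_\rho\,\mathbb E_{\mathbf w}d_H)^2}{\mathrm{Var}_{\mathbf w}\,d_H}\bigg|_{\rho=0}.$$

Its reciprocal is the mean squared error at $\rho=0$ of the locally unbiased affine estimate of $\rho$ from $d_H$.

Write $\mathrm{sign}(y_j)\Phi_j^T=|y_j|\mathbf u+r_j\theta_j$. The $\theta_j$ are i.i.d. uniform on $\mathbb S$ and independent of the $y_j$ and $r_j$. With high probability, all $r_j$ equal $(1+o(1))\sqrt d$. We have
$$m(1-2d_H)=\sum_{j\in\mathbf l}\mathrm{sign}\big(\rho|y_j|+\sqrt{1-\rho^2}\,r_j\theta_j^T\mathbf w\big). \tag{2}$$
At $\rho=0$, the mean of the $j$-th term has slope $(1+o(1))\sqrt{2/\pi}\,|y_j|$, and two terms have covariance $\frac2\pi\arcsin(\theta_i^T\theta_j)$. Hence, uniformly in $\mathbf l$,
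$$\mathrm{SNR}(\mathbf l)\sim\frac{Y^2}{\mathcal E},\qquad Y=\sum_{j\in\mathbf l}|y_j|,\qquad \mathcal E=\sum_{i,j\in\mathbf l}\arcsin(\theta_i^T\theta_j). \tag{3}$$

We expand $\mathcal E$ in spherical harmonics [14]. Those of degree $k\ge1$ have Laplacian eigenvalue $-\Lambda_k$, where $\Lambda_k=k(k+d-2)$. Their dimension $N_k\sim n^k/k!$ increases with $k$, and $N_1=d$. Let $\psi_k:\mathbb S\to\mathbb R^{N_k}$ list an orthonormal basis, divided by $\sqrt{N_k}$. Then $\mathbb E\psi_k\psi_k^T=I/N_k$ and $\langle\psi_k(\theta),\psi_k(\theta')\rangle=P_k(\theta^T\theta')$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$.

Sums over degrees run over odd integers. Write
$$\arcsin x=\sum_k a_kP_k(x)=\sum_k\bar a_kx^k,\qquad \tau_k=\sum_{j>k}\bar a_j,$$
so that $\bar a_1=1$, $\bar a_3=1/6$ and $\bar a_5=3/40$. The monomial $x^k$ is a convex combination of $P_1,P_3,\dots,P_k$ in which the weight of $P_k$ tends to one. Thus $a_k\ge0$, $\sum a_k=\pi/2$, and $\sum|a_k-\bar a_k|\to0$.

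For $m$ independent uniform points, the part $\mathcal E_{>k}=\sum_{j>k}a_j\|\sum_i\psi_j(\theta_i)\|^2$ of $\mathcal E$ has variance at most $2m^2\sum a_j^2/N_j=o(m^2)$, and so does $\mathcal E$. For such points,
$$\mathcal E\sim\pi m/2,\qquad \mathcal E_{>k}\sim\tau_km. \tag{4}$$

The central quantity is
$$D(s)=\frac12\sum_kN_k\log\Big(1+\frac{sa_k}{N_k}\Big)=\frac12\log\det(I+s\mathcal K),$$
where $\mathcal K$ is the integral operator with kernel $\arcsin(\theta^T\theta')$. Let $D_K$ be the sum over $k\le K$. The function $D$ is concave, $0<D'\le\pi/4$, $|D''(s)|\le\pi/(4s)$, and $D(s)/s$ is convex.

We use four known results. Gradients and Lipschitz constants refer to $\mathbb S$.

- **(F1)** Let $F$ be a polynomial of degree at most $k$, let $\theta,\theta'$ be orthonormal, and let $t_i=(2i-1)\pi/(2k)$. Riesz's interpolation formula [15] gives $|\langle\nabla F(\theta),\theta'\rangle|\le k\max_{1\le i\le2k}|F(\theta\cos t_i+\theta'\sin t_i)|$. In particular, $\mathrm{Lip}(F)\le k\|F\|_\infty$.
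- **(F2)** If $\nu$ has density proportional to $e^{-V}$ on $\mathbb S$, then $|\mathbb E_\nu g-\mathbb Eg|\le\mathrm{Lip}(g)\,\mathrm{Lip}(V)/(d-2)$. This combines the logarithmic Sobolev and Talagrand inequalities [16].
- **(F3)** On polynomials of degree at most $k$, the $L^1(\mathbb S)$ and $L^2(\mathbb S)$ norms are equivalent, with constants depending only on $k$. This follows from hypercontractivity [16].
- **(F4)** A random subset $T$ of a finite set $\mathcal X$ is *$\sigma$-spread* if $\mathbb P(V\subseteq T)\le\sigma^{|V|}$ for all $V$. Suppose also that $|T|\le m$. Then a uniform subset of $\mathcal X$ of size at least $C_0\sigma|\mathcal X|\log m$ contains a possible value of $T$, with probability tending to one uniformly as $m\to\infty$. Here $C_0$ is an absolute constant [12, Thm. 1.6].

### B. Optimal adaptive embedding

A good subset must have an unusually small $\mathcal E$. The first theorem shows that, for this purpose, the $\psi_k(\theta_i)$ behave like Gaussian vectors. It has two components so that it can also handle overlapping subsets.

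**Theorem 2.** *Fix $K$. Let $\theta_1,\dots,\theta_{m'}$ be independent and uniform. Let $x_1,\dots,x_{m'}\in\mathbb R^2$ have norm at most $2$, with every value occurring an even number of times, and let $\sum x_ix_i^T=\mathrm{diag}(C_1,C_2)$. Put*
$$S_{bk}=\sum_ix_{ib}\psi_k(\theta_i),\qquad H=\frac12\sum_{b=1}^2\sum_{k\le K}a_k\|S_{bk}\|^2 .$$
*Then, for $0<\beta\le d$,*
$$-\log\mathbb Ee^{-\beta H}=D_K(\beta C_1)+D_K(\beta C_2)+O_K\big(m'\beta\sqrt{\beta/d}\big).$$

*Proof.* Let $\mu$ have density proportional to $e^{-\beta H}=e^{-\|X\|^2/2}$, where $X=(\sqrt{\beta a_k}S_{bk})_{b,k}$. Under the uniform law, $X$ is a sum of independent symmetric vectors that come in identically distributed pairs. Its characteristic function $\varphi$ is therefore nonnegative. For a standard Gaussian vector $\xi$ and any $z$,
$$\mathbb Ee^{-\|X-z\|^2/2}=\mathbb E\big[\varphi(\xi)e^{-\mathrm i\langle \xi,z\rangle}\big]\le\mathbb E\varphi(\xi)=\mathbb Ee^{-\|X\|^2/2}.$$
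Equivalently, $\mathbb E_\mu e^{\langle z,X\rangle}\le e^{\|z\|^2/2}$.

Hence each value of $F_{bk}(\theta)=\langle S_{bk},\psi_k(\theta)\rangle$ is sub-Gaussian under $\mu$, with variance proxy $O(1/\beta)$. By (F1), $\|F_{bk}\|_\infty$ is at most twice the maximum of $|F_{bk}|$ on a $1/(2K)$-net, which has $e^{O(d)}$ points. So $A=1+\max_{b,k}\|F_{bk}\|_\infty$ satisfies
$$\mathbb E_\mu A^3=O\big((d/\beta)^{3/2}\big). \tag{5}$$

Let a superscript $(i)$ denote omission of the $i$-th point. On $\mathbb S^{m'}$, the function $B=\frac12\|S_{bk}\|^2$ has Laplacian $\Lambda_k(C_b-\|S_{bk}\|^2)$. Integration by parts gives $\mathbb E_\mu\Delta B=\beta\,\mathbb E_\mu\langle\nabla B,\nabla H\rangle$, that is,
$$\Lambda_k\big(C_b-\mathbb E_\mu\|S_{bk}\|^2\big)=\beta\sum_{i,b'}\sum_{j\le K}a_jx_{ib}x_{ib'}\,\mathbb E_\mu\big\langle\nabla F^{(i)}_{bk},\nabla F^{(i)}_{b'j}\big\rangle(\theta_i). \tag{6}$$

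Given the other points, $\theta_i$ has density proportional to $e^{-V}$, where $V=\beta\sum_{b',j}a_jx_{ib'}F^{(i)}_{b'j}$. By (F1), $\mathrm{Lip}(V)=O(\beta A)$. The function $g=\langle\nabla F^{(i)}_{bk},\nabla F^{(i)}_{b'j}\rangle$ is a polynomial of degree at most $2K$ bounded by $O(A^2)$, so $\mathrm{Lip}(g)=O(A^2)$. By (F2), its conditional mean is within $O(\beta A^3/d)$ of its uniform mean, which is
$$\delta_{jk}\frac{\Lambda_k}{N_k}\big\langle S^{(i)}_{bk},S^{(i)}_{b'k}\big\rangle=\delta_{jk}\frac{\Lambda_k}{N_k}\big(\langle S_{bk},S_{b'k}\rangle+O(A)\big).$$

Substitute this in (6). Since $\sum_ix_{ib}x_{ib'}=C_b\delta_{bb'}$ and $N_k,\Lambda_k\ge d-1$, (5) yields
$$\mathbb E_\mu\|S_{bk}\|^2=\frac{C_b}{1+\beta a_kC_b/N_k}+O\big(m'\sqrt{\beta/d}\big).$$
Finally, $-\partial_\beta\log\mathbb Ee^{-\beta H}=\mathbb E_\mu H$. Integrating from $0$ to $\beta$ proves the claim. ∎

We next remove the truncation at degree $K$.

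**Theorem 3.** *Let $\boldsymbol\theta$ be uniform on $\mathbb S^m$, $0<\beta\ll d$, $s=\beta m$, and $Z(\beta)=\mathbb Ee^{-\beta\mathcal E(\boldsymbol\theta)/2}$.*

*(a) $-\log Z(\beta)=D(s)+o(s)$.*

*(b) Let $\boldsymbol\theta'$ share an even number $\alpha m$ of entries with $\boldsymbol\theta$, its other entries being drawn afresh. Then, uniformly in $\alpha$,*
$$\mathbb E\exp\Big(-\frac{\beta(\mathcal E(\boldsymbol\theta)+\mathcal E(\boldsymbol\theta'))}{2(1+\alpha^2)}\Big)\le\exp\Big(-\frac{2D(s)}{1+\alpha^2}+o(s)\Big).$$

*(c) For every $U\subseteq\{1,\dots,m\}$, $\ \mathbb E[e^{-\beta\mathcal E/2}\mid\boldsymbol\theta_U]\le Z(\beta)^{1-|U|/m}$.*

*Proof.* Take all $x_i=(1,0)$ in Theorem 2, and let $Z_K=\mathbb Ee^{-\beta H}$. With independent standard Gaussian vectors $\xi_k$, define the odd function $G=\sum_{k\le K}\sqrt{\beta a_k}\langle \xi_k,\psi_k\rangle$, and let $\chi=\mathbb E_\theta\cos G(\theta)$. Then $e^{-\beta H}=\mathbb E_\xi\prod_je^{\mathrm iG(\theta_j)}$ and $Z_K=\mathbb E\chi^m$. For every odd $k$,
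$$\mathbb E\big[P_k(\theta_1^T\theta_2)e^{-\beta H}\big]=-\mathbb E_\xi\big[\chi^{m-2}\,\|\mathbb E_\theta\,\psi_k\sin G\|^2\big]\le0.$$
Thus $\mathbb E_\mu\mathcal E_{>K}\le m\sum_{k>K}a_k$. By Jensen's inequality,
$$Z_K\exp\Big(-\frac s2\sum_{k>K}a_k\Big)\le Z(\beta)\le Z_K.$$
Also, $0\le D(s)-D_K(s)\le\frac s2\sum_{k>K}a_k$. Letting $n\to\infty$ and then $K\to\infty$ gives (a).

For (c), Hölder's inequality gives $\mathbb E[e^{-\beta H}\mid\boldsymbol\theta_U]\le\mathbb E|\chi|^{m-|U|}\le Z_K^{1-|U|/m}$. Now let $K\to\infty$.

For (b), assign $x_i=(\sqrt2,0)$ to the shared points, and $(1,1)/\sqrt2$ and $(1,-1)/\sqrt2$ to the two remaining groups. Then $C_{1,2}=(1\pm\alpha)m$ and $2H\le\mathcal E(\boldsymbol\theta)+\mathcal E(\boldsymbol\theta')$. Put $s'=s/(1+\alpha^2)$. Theorem 2 bounds the expectation by $\exp(-D((1+\alpha)s')-D((1-\alpha)s')+o(s))$. Convexity of $D(x)/x$, with weights $(1\pm\alpha)/2$, gives
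$$D((1+\alpha)s')+D((1-\alpha)s')\ge2s'\,\frac{D(s)}{s}=\frac{2D(s)}{1+\alpha^2}.\qquad∎$$

We can now prove the main result.

**Theorem 4.** *Assume $m\le n^{O(1)}$ and $\log\log m\ll L\ll n$. Let $s_*$ solve $D(s_*)=mL$. Then*
$$\max_{|\mathbf l|=m}\mathrm{SNR}(\mathbf l)\sim s_*,\qquad\text{whereas}\qquad\mathrm{SNR}(\mathbf l_{\rm os})\sim\frac4\pi\,mL.$$

*Proof.* For $\mathbf l_{\rm os}$, Gaussian tail estimates give $Y\sim m\sqrt{2L}$, and the selected $\theta_j$ are independent and uniform. The second claim follows from (3) and (4).

Choose $C$ with $mL\le n^C$, and an odd $k>C+1$. The $k$-th term of $D$ shows that $D'$ is bounded below by a positive constant on $[0,n^{C+1}]$. Hence $s_*=\Theta(mL)$, and for fixed $\varepsilon\in(0,1)$,
$$D((1\pm\varepsilon)s_*)=mL\pm\Theta(\varepsilon mL). \tag{7}$$
All values of $\beta$ below are $O(L)$, so Theorem 3 applies.

*Upper bound.* Let $x=(1+\varepsilon)s_*/(1-\varepsilon)$ and fix $\mathbf l$. If $Y^2\ge x\mathcal E$, then $\sum_{j\in\mathbf l}y_j^2\ge x\mathcal E/m$. Markov's inequality gives
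$$\mathbb P(Y^2\ge x\mathcal E)\le\mathbb E\exp\Big[\frac{1-\varepsilon}2\Big(\sum_{j\in\mathbf l}y_j^2-\frac{x\mathcal E}m\Big)\Big]=\varepsilon^{-m/2}Z\Big(\frac{(1+\varepsilon)s_*}m\Big).$$
By Theorem 3(a) and (7), the sum of these probabilities over the $\binom Mm\le e^{mL+m}$ subsets tends to zero.

*Lower bound.* Set
$$s=(1-\varepsilon)s_*,\quad\beta=s/m,\quad\lambda=2D'(s),\quad t=\sqrt{\beta\lambda},\quad\mathcal I=D(s)-sD'(s)\ge0.$$
We look for $m$ rows with $\mathcal E\approx\lambda m$, almost all of which have $|y_j|\ge t$. By (7), there is a constant $\gamma>0$ such that
$$\mathcal I/m+t^2/2=D(s)/m\le(1-2\gamma)L. \tag{8}$$
Fix $\delta>0$, and then a constant $\eta>0$ so small that $2\eta s\le\gamma\delta mL/2$.

*Step 1: a law on tuples with small $\mathcal E$.* Let $\mu$ now have density $e^{-\beta\mathcal E/2}/Z(\beta)$. For fixed $|\zeta|\le1/2$, Theorem 3(a) and the bound on $D''$ give
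$$\mathbb E_\mu e^{-\zeta\beta(\mathcal E-\lambda m)/2}=e^{O(\zeta^2s)+o(s)}.$$
Chernoff's bound shows that the shell $\{|\mathcal E-\lambda m|\le\eta m\}$ has $\mu$-probability tending to one. Let $\nu$ be $\mu$ conditioned on this shell. Its density $f$ is at most $\exp(\mathcal I+\eta s/2+o(s))$. By Theorem 3(a), (c) and (8), its marginal densities satisfy
$$f_U\le2\kappa^{|U|},\qquad\kappa=e^{(1-\gamma)L}. \tag{9}$$

Suppose $|U|=\alpha m$ is even. Then $\mathbb Ef_U^2=\mathbb E[f(\boldsymbol\theta)f(\boldsymbol\theta')]$, where the two tuples share the entries in $U$. By Theorem 3(b) and Markov's inequality, both lie in the shell with probability at most $\exp(-2\mathcal I/(1+\alpha^2)+\eta s+o(s))$. Since $2-(2-\alpha)(1+\alpha^2)=\alpha(1-\alpha)^2\ge0$, we obtain
$$\mathbb Ef_U^2\le\exp\big(|U|\,\mathcal I/m+2\eta s+o(s)\big). \tag{10}$$
This extends to odd $|U|$, because $\mathbb Ef_U^2$ increases with $U$ and $\mathcal I/m=o(s)$.

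*Step 2: discretization.* Partition $\mathbb S$ into $Q\ge M^2$ cells of equal measure. Take them so small that moving $m$ points within their cells changes $\mathcal E$ by at most $1$. A tuple becomes an $m$-subset of $\mathcal X=\{1,\dots,m\}\times\{1,\dots,Q\}$, and $\nu$ becomes a law on such subsets.

Put $\sigma=e^{\mathcal I/m+\gamma L}/Q$. Call $T\subseteq\mathcal X$ *heavy* if the tuples containing it have mass at least $\sigma^{|T|}/2$. By the Markov and Cauchy–Schwarz inequalities, the tuples whose restriction to $U$ is heavy have mass at most $2(\sigma Q)^{-|U|}\mathbb Ef_U^2$. By (10), the sum over all $U$ with $|U|\ge\delta m$ is at most $2^{m+1}e^{-\gamma\delta mL/2+o(mL)}\to0$. So the family $\mathcal R$ of tuples with no heavy subset of size at least $\delta m$ has mass at least $3/4$.

*Step 3: peeling.* Write $\mathcal R[T]$ for the members of $\mathcal R$ that contain $T$. While $\nu(\mathcal R)\ge1/2$, choose an inclusion-maximal $T$ with
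$$\nu(\mathcal R[T])\ge\sigma^{|T|}\nu(\mathcal R),$$
call it a *core*, and delete $\mathcal R[T]$ from $\mathcal R$. Such a $T$ exists because the empty set qualifies.

Every core is heavy and lies in a member of $\mathcal R$, so $|T|<\delta m$. By maximality, a tuple drawn from $\nu(\,\cdot\mid\mathcal R[T])$, with $T$ removed, is $\sigma$-spread.

The deleted families are disjoint and have total mass at least $1/4$. Draw a core with probability proportional to the mass of its family. By (9), it contains a given nonempty $V$ with probability at most $8(\kappa/Q)^{|V|}$. This random core is therefore $(8\kappa/Q)$-spread.

*Step 4: finding the rows.* Give each row of $\Phi$ an independent uniform label in $\{1,\dots,m\}$. The label and the cell of $\theta_j$ form a uniform element of $\mathcal X$. With high probability, these $M$ elements are distinct.

Since $\log\log m\ll L$, the first half of the pool has more than $8C_0\kappa m\log m$ rows. By (F4), with high probability it contains a core $T$.

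In the second half, (8) shows that with high probability the number of rows with $|y_j|\ge t$ is at least
$$Me^{-t^2/2-o(L)}\ge\sigma Qm\,e^{\gamma L-o(L)}\ge C_0\sigma|\mathcal X|\log m.$$
Their labels and directions are uniform and independent of $T$. By (F4) again, with high probability they complete $T$ to a tuple of positive mass.

The resulting $m$ rows have $\mathcal E\le(\lambda+\eta)m+1$ and $Y\ge(1-\delta)mt$. Since $mt^2=\lambda s$,
$$\frac{Y^2}{\mathcal E}\ge(1-o(1))\,\frac{(1-\delta)^2\lambda}{\lambda+\eta}\,(1-\varepsilon)s_*.$$
Here $\lambda$ is bounded away from zero, and $\varepsilon,\delta,\eta$ are arbitrarily small. ∎

Replacing $N_k$ and $a_k$ by $n^k/k!$ and $\bar a_k$ changes $D(s)$ by $o(s)$, which gives (1). The gain over order statistics is asymptotically
$$\frac{\pi s_*}{4D(s_*)}=\frac{\mathrm{tr}(s_*\mathcal K)}{\log\det(I+s_*\mathcal K)}.$$
If $mL\ll n$, every logarithm in $D(s_*)$ can be linearized and the gain tends to one. If $mL\ge cn$ for a constant $c>0$, the term $k=1$ alone keeps it away from one.

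### C. Proposed adaptive embedding

The proof of Theorem 4 does not give an efficient search. Between consecutive transitions, a simple rule suffices, even for a pool of only $2m$ rows.

Fix an odd $k$ with $n^k\ll mL$, and set
$$h=\big\lceil\omega\sqrt{mn^k/L}\,\big\rceil,\qquad J=\min\{\lfloor M/m\rfloor,\,n\}.$$
Here $\omega\to\infty$ slowly enough that $h\ll m$ and $\omega^2\ll n$. The locations $\mathbf l_{\rm gr}$ are built as follows.

1. Keep the $m-h$ rows with the largest $|y_j|$.
2. From the other rows, in index order, form $h$ disjoint groups of size $J$.
3. From each group in turn, keep the row whose direction minimizes $F(\theta)=\sum_{i\ \rm kept}\sum_{j\le k}P_j(\theta_i^T\theta)$.

For $k=1$, the last step picks the direction most opposed to the running sum $\sum_i\theta_i$.

**Theorem 5.** *Assume $2m\le M\le n^{O(1)}$ and $n^k\ll mL\ll n^{k+2}$. Then*
$$\mathrm{SNR}(\mathbf l_{\rm gr})\sim\max_{|\mathbf l|=m}\mathrm{SNR}(\mathbf l)\sim\frac{\pi}{2\tau_k}\,\mathrm{SNR}(\mathbf l_{\rm os}).$$

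*Proof.* Fix $\varepsilon>0$ and take $s=4m(L+1)/\varepsilon$. Since $s\ll N_{k+2}$, we have $D(s)\ge(\tau_k-o(1))s/2$. By Theorem 3(a), a fixed subset has $\mathcal E\le(\tau_k-\varepsilon)m$ with probability at most $e^{-(2-o(1))m(L+1)}$. With high probability, no subset does. Since $\mathbf l_{\rm os}$ maximizes $Y$, the upper bound follows from (3) and (4).

The greedy rule retains at least a fraction $1-h/m$ of the maximal $Y$. It remains to show that it has $\mathcal E\sim\tau_km$. Below, $c$ denotes positive constants that do not depend on $n$.

We first claim that, for every odd polynomial $F$ of degree at most $k$ and $J$ independent uniform points,
$$\mathbb E\min_{i\le J}F(\theta_i)\le-c\sqrt{\log J}\,\|F\|_2. \tag{11}$$
The polynomial $\|\nabla F\|^2$ has mean at least $(d-1)\|F\|_2^2$. By (F3) and the Paley–Zygmund inequality, $\|\nabla F(\theta)\|\ge\frac12\sqrt d\,\|F\|_2$ with probability at least $c$. For a uniform unit tangent vector $\theta'$, it follows that $|\langle\nabla F(\theta),\theta'\rangle|\ge c\sqrt{\log J}\,\|F\|_2$ with probability at least $c/J$.

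The $2k$ points in (F1) are each uniform, and $F$ is odd. Hence $p(x)=\mathbb P(F\le-x)$ is at least $c/J$ for $0<x\le c\sqrt{\log J}\,\|F\|_2$. Now
$$-\mathbb E\min_{i\le J}F(\theta_i)=\int_0^\infty\big[1-(1-p(x))^J-p(x)^J\big]\,dx.$$
The integrand increases with $p\in[0,1/2]$ and is at least $Jp(1-p)^{J-1}$. This proves (11).

Let $W_i$ be the value of $\sum_{j\le k}\|\sum_{\rm kept}\psi_j\|^2$ after $i$ greedy steps. The next function $F$ has $\|F\|_2^2\ge W_i/N_k$. Since $\log J\ge cL$, (11) gives
$$\mathbb E[W_{i+1}\mid\text{past}]\le W_i-c\sqrt{LW_i/N_k}+k.$$
Sum over $i$ and use $\mathbb EW_0\le k(m-h)$. It follows that some $i<h$ has $\mathbb E\sqrt{W_i}=O(\sqrt m/\omega)$. The same recursion and Jensen's inequality give $\mathbb E\sqrt{W_h}\le\mathbb E\sqrt{W_i}+\sqrt{kh}=o(\sqrt m)$. So the degrees up to $k$ contribute $o(m)$ to $\mathcal E$.

For the higher degrees, put $\Psi=(\sqrt{a_j}\psi_j)_{j>k}$. Each greedily chosen direction has conditional density at most $J$. By Cauchy–Schwarz, the conditional mean of its $\Psi$ has squared norm at most $2J/N_{k+2}$. Split the sum of the $h$ added vectors $\Psi$ into these conditional means and a martingale. Its mean squared norm is
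$$O(h+h^2J/N_{k+2})=O(h+\omega^2m/n)=o(m).$$
Thus $\mathcal E_{>k}$ is determined to first order by the initial $m-h$ rows, and (4) gives $\mathcal E_{>k}\sim\tau_km$. ∎

## III. Applications and numerical examples

### A. Low-contrast approximate nearest neighbors

In the search problem of [3], true neighbors have a small but nonzero correlation with the query. The gain of the simplest greedy rule persists at such correlations.

**Theorem 6.** *In Theorem 5 take $k=1$, and let $\rho\ne0$ satisfy $\omega^2|\rho|\sqrt L\to0$. For $\mathbf l=\mathbf l_{\rm gr}$ and for $\mathbf l=\mathbf l_{\rm os}$, at correlation $\rho$,*
$$\frac{(\frac12-\mathbb E_{\mathbf w}d_H)^2}{\mathrm{Var}_{\mathbf w}\,d_H}\sim\rho^2\,\mathrm{SNR}(\mathbf l).$$

*Proof.* Condition on the $y_j$ and $r_j$. With high probability, $Y=\Theta(m\sqrt L)$ and the $m$ largest $y_j^2$ sum to $O(mL)$. In particular, all rows in the groups have $|y_j|=O(\sqrt L)$. The $j$-th term of (2) has mean $(1+o(1))\sqrt{2/\pi}\,\rho|y_j|+O(\rho^2y_j^2)$, which settles the numerator.

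Let $g_j\in L^2(\mathbb S)$ be the change in that term from correlation $0$ to $\rho$, centered in $\mathbf w$. It depends on $\mathbf w$ only through $\theta_j^T\mathbf w$, and $\|g_j\|_2^2=O(|\rho y_j|)$. We must show that $\|\sum_{j\in\mathbf l}g_j\|_2^2=o(m)$. For rows chosen by magnitude, the $g_j$ are independent with mean zero.

At a greedy step, the winner's index within its group is independent of its direction $\theta$. The law of $\theta$ is invariant under rotations about the direction $e$ of the running sum, and $\mathbb E(\theta^Te)^2=O(L/d)$. Hence $\mathbb E\psi_i(\theta)=\mathbb E[P_i(\theta^Te)]\,\psi_i(e)$ for every degree $i\ge1$, odd or even.

Laplace's formula states that $P_i(x)=\mathbb E(x+\mathrm i\sqrt{1-x^2}\,z)^i$, where $z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. It gives $P_i(x)^2\le x^2+1/(d-1)$. The conditional mean of the winner's $g_j$ therefore has squared norm $O(|\rho|L^{3/2}/d)$. Splitting into conditional means and a martingale,
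$$\mathbb E\Big\|\sum_{j\in\mathbf l}g_j\Big\|_2^2=O\big(|\rho|\sqrt L\,(m+h^2L/d)\big)=O(\omega^2|\rho|\sqrt L\,m)=o(m).\qquad∎$$

For example, let $m$ be proportional to $n$, and let $M/m\to\infty$ at most polynomially. The mean squared error at low correlation falls from $\pi/(4mL)$ to $(\pi-2)/(4mL)$. The former is also the constant obtained in [5]. That guarantee holds at every correlation, whereas ours is local.

### B. Multiclass linear classifiers

In [3], the weight vector of each class serves as a reference, and its locations are computed once after training. A better choice of locations therefore changes neither the storage nor the cost of a prediction.

Suppose $mL/n\to R\in(0,\infty)$ in Theorem 4. Then $s_*/n$ tends to the solution $x$ of
$$\log(1+x)+\Big(\frac\pi2-1\Big)x=2R,$$
and the signal-to-noise ratio of each class score can be raised by the factor $\pi x/(4R)$. Table I evaluates this limit. The entries are asymptotic values, not experimental results.

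**Table I. Optimal gain over order statistics**

| $R$ | 0.1 | 1 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Gain | 1.04 | 1.37 | 1.80 | 2.28 | 2.67 | 2.75 |

## IV. Conclusions

We determined the best low-correlation performance that selection from a Gaussian pool can give to the Hamming distance. Once the locations carry information comparable to the dimension, part of it is better spent on reducing the variance, and order statistics cease to be optimal. A greedy rule reaches the optimum between the transitions $mL=\Theta(n^k)$, $k$ odd. At the transitions, it remains open whether the optimum can be found in polynomial time, and what its value is when $L=O(\log\log m)$.
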